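# Optimal search directions for GMRES-like methods with variable preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

FGMRES and GMRESR differ in the vector to which the preconditioner is applied. We determine the best choice of this vector, in the worst case and in exact arithmetic. We assume that every preconditioned product differs from $Bs$ by at most $\varepsilon\|s\|$, where $s$ is the input vector and $B$ is a fixed matrix from a bounded class closed under direct sums and unitary similarity. We prove that the smallest residual that can be guaranteed after $k$ steps is exactly the worst GMRES residual for a *fixed* matrix $B+E$ with $\|E\|\le\varepsilon$. It is attained by a recurrence that depends only on the class, $\varepsilon$ and $k$. Hence convergence can be guaranteed if and only if the $\varepsilon$-pseudospectrum of the class neither contains nor surrounds the origin. FGMRES, GMRESR and every way of switching between them can stagnate at an arbitrarily small fraction of this threshold. We also prove the existence of one parameter-free method that has the optimal asymptotic convergence factor for every such class.

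**Keywords:** FGMRES, GMRESR, variable preconditioning, inexact Krylov methods, pseudospectra.

**AMS(MOS) subject classification.** 65F10

## 1 Introduction

FGMRES [13] and GMRESR [18] solve a nonsingular system $Ax=b$ with a preconditioner that may be nonlinear and may change in every step. Both minimize the residual over all search directions found so far.

In [19] Vuik identified the difference between them. FGMRES applies the preconditioner to a Galerkin residual, and GMRESR applies it to the minimal residual. He showed that either method can use the directions of the other, or a combination of the two. This raises the question of which vector should be given to the preconditioner, and how much is lost, with the best choice, because the preconditioner varies.

Suppose that the preconditioned products stay within distance $\varepsilon$ of a matrix $B$, relative to the norm of the input. For $B=I$, GMRESR reduces the residual by at least a factor $\varepsilon$ per step, and a sharp bound for FGMRES is given in [6]. Sufficient conditions for geometric convergence of flexible methods are given in [1] and [7]. In the theory of inexact Krylov methods [15], $k$ steps of FGMRES are viewed as exact GMRES steps for a matrix $B+E$. This gives only $\|E\|\le\varepsilon\sqrt k$. In [17] it is shown that the sensitivity to inexact products depends on the basis that is used, and inexact Chebyshev iteration is analysed in [5]. These results concern particular methods. For a fixed perturbation $E$, GMRES obeys pseudospectral bounds [14], [16].

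We show that, with the right search directions, a variable preconditioner is in the worst case exactly as good as a fixed one at the same distance. The worst case is taken over any bounded class of matrices $B$ that is closed under direct sums and unitary similarity. Nothing is lost in $\varepsilon$, in the number of steps or in the residual, and no symmetry or definiteness is needed. The optimal directions depend on the class, on $\varepsilon$ and on the number of steps.

Section 2 describes the methods. Section 3 shows that the directions of FGMRES and GMRESR can be far from optimal. The main theorem is proved in Section 4.1, and the resulting convergence factor is determined in Section 4.2. Section 5.1 gives explicit directions in terms of a conformal map. In Section 5.2 we construct a method that needs no information about $B$ or $\varepsilon$.

## 2 FGMRES, GMRESR and general search directions

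In this section we define the methods and the quantities to be compared. We use exact complex arithmetic and Euclidean norms. By $P_k$ we denote the polynomials in $\lambda$ of degree at most $k$.

**Flexible minimal residual algorithm**

1. Start: choose $x_0$ and put $r_0=b-Ax_0$.
2. Iterate: for $k=1,2,\dots$
   - choose a vector $s_k$;
   - compute $z_k=M_k(s_k)$ and $y_k=Az_k$;
   - let $x_k$ minimize $\|b-Ax\|$ over $x_0+\mathrm{span}\{z_1,\dots,z_k\}$, and put $r_k=b-Ax_k$.

Thus $\|r_k\|$ is the distance from $r_0$ to $\mathrm{span}\{y_1,\dots,y_k\}$.

**Definition 1.** A *rule* is a deterministic prescription, in every dimension, of $s_k$ as a function of $r_0,s_1,y_1,\dots,s_{k-1},y_{k-1}$.

GMRESR is the rule $s_k=r_{k-1}$. In FGMRES, $s_k$ is the last vector obtained by orthonormalizing $r_0,y_1,\dots,y_{k-1}$. We skip dependent vectors, so the algorithm is always defined. The LSQR switch of [18], [19] replaces the preconditioner by $A^*$ and is not a rule in this sense.

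Our only assumption on the operators $M_k$ is that, for some matrix $B$ and some $\varepsilon>0$,

$$\|y_k-Bs_k\|\le\varepsilon\|s_k\|\qquad\text{for all }k. \tag{2.1}$$

One may think of $B=AM$, where $M$ is the fixed preconditioner that the $M_k$ approximate. An inner iteration for $Az=s_k$ with relative tolerance $\varepsilon$ corresponds to $B=I$.

**Definition 2.** A *class* $\mathcal B$ is a nonempty set of square matrices, with $\beta=\sup_{B\in\mathcal B}\|B\|<\infty$, that is closed under direct sums and unitary similarity. For a given rule, $R_k$ denotes the supremum of $\|r_k\|/\|r_0\|$ over all $B\in\mathcal B$, all $r_0\ne0$ and all $y_1,\dots,y_k$ that satisfy (2.1). Further,

$$w_k=\sup_{B\in\mathcal B,\ \|E\|\le\varepsilon,\ \|r_0\|=1}\ \ \min_{p\in P_k,\ p(0)=1}\|p(B+E)r_0\| .$$

So $w_k$ is the worst GMRES residual for a preconditioner that satisfies (2.1) and is linear and constant.

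The matrices with numerical range in a given compact convex set form a class. So do the normal matrices with spectrum in a given compact set. A single matrix $B$ generates the class of all matrices unitarily similar to $B\oplus\dots\oplus B$.

## 3 Limitations of the search directions of FGMRES and GMRESR

In this section we give two examples. The first shows that the factor $\sqrt k$ of the Introduction is really lost by FGMRES.

**Example 1.** Let $L$ be the Laplacian matrix of a path with $N\ge2$ vertices. Let $v=N^{-1/2}(1,\dots,1)^T$ be its null vector and $a$ its smallest positive eigenvalue. Then $B=L+avv^T$ is positive definite with smallest eigenvalue $a$.

Take $r_0=e_1$ and $y_k=Ls_k$. Since $L$ is tridiagonal, FGMRES uses $s_k=\pm e_k$ for $k\le N$. So (2.1) holds with $\varepsilon=a/\sqrt N$. All $y_k$ are orthogonal to $v$, and therefore $\|r_k\|\ge N^{-1/2}$. FGMRES has a serious breakdown in step $N$.

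In the second example no switching between the two kinds of directions helps.

**Example 2.** Let $N\ge2$ and $\varepsilon=N^{-3/2}$. Let $Z$ be the lower shift matrix of order $N$, and $\mathbf 1=(1,\dots,1)^T$. With coordinates numbered $0,\dots,N$, put

$$X=\begin{pmatrix}0&0\\ e_1&I-Z\end{pmatrix},\qquad B=\begin{pmatrix}0&-\varepsilon\mathbf 1^T\\ e_1&I-Z\end{pmatrix}.$$

Take $r_0=e_0$ and $y_k=Xs_k$, and use in each step either the FGMRES or the GMRESR choice of $s_k$. All $y_k$ are orthogonal to $e_0$, so $r_k=r_0$ for all $k$. By induction, $r_0,y_1,\dots,y_k$ span a space of the form $\mathrm{span}\{e_0,\dots,e_j\}$, and every $s_k$ is a multiple of a coordinate vector. Hence (2.1) holds.

On the other hand, we claim that

$$\sigma_{\min}(B+xI)\ge\tfrac14N^{-9/8}=\tfrac14N^{3/8}\varepsilon\qquad\text{for all }x\ge0. \tag{3.1}$$

Put $R=((1+x)I-Z)^{-1}$ and $\mu=\sum_{j=1}^N(1+x)^{-j}\le N$. Then $\|R\|\le\mu$, $\|Re_1\|^2\le\mu$ and $\|\varepsilon\mathbf 1^TR\|\le1$. Block elimination gives

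$$(B+xI)^{-1}=\begin{pmatrix}0&0\\0&R\end{pmatrix}+\frac1{x+\varepsilon\mu}\begin{pmatrix}1\\-Re_1\end{pmatrix}\begin{pmatrix}1&\varepsilon\mathbf 1^TR\end{pmatrix}.$$

The norm of this matrix is at most $N+\theta$, where $\theta=\sqrt{2(1+\mu)}/(x+\varepsilon\mu)$.

If $\mu\ge N/2$, then $\theta\le2/(\varepsilon\sqrt\mu)\le3N$. Otherwise $(1+x)^{-N}<1/2$, so $x\mu=1-(1+x)^{-N}>1/2$. For $\mu\le1$ this gives $\theta\le4$. For $\mu>1$ it gives
$$x+\varepsilon\mu\ge x^{1/4}(\varepsilon\mu)^{3/4}\ge2^{-1/4}\varepsilon^{3/4}\sqrt\mu,$$
so $\theta\le3N^{9/8}$. This proves (3.1).

**Conclusions.** By Theorem 2 below, suitable directions give convergence in Example 1 for every tolerance below $a$. In Example 2 they do so for every tolerance below the bound (3.1). These thresholds are $\sqrt N$ and $N^{3/8}/4$ times the tolerances at which the examples fail.

## 4 Optimal search directions

### 4.1 Variable preconditioners are as good as fixed ones

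In this subsection we determine the minimum of $R_k$ over all rules. It is attained by a rule of the following kind.

**Definition 3.** Let $u_1,\dots,u_k$ be monic polynomials with $\deg u_j=j-1$. For $j<k$ write $\lambda u_j=u_{j+1}+\sum_{i\le j}h_{i,j}u_i$. The associated *polynomial rule* of length $k$ is

$$s_1=r_0,\qquad s_{j+1}=y_j-\sum_{i=1}^jh_{i,j}s_i . \tag{4.1}$$

This has the form of the FGMRES recurrence, but the coefficients are fixed in advance.

**Theorem 1.** *Let $\mathcal B$ be a class, $\varepsilon>0$ and $k\ge1$. Every rule has $R_k\ge w_k$. There is a polynomial rule, depending only on $\mathcal B$, $\varepsilon$ and $k$, with*

$$R_k=w_k .$$

The idea of the proof is as follows. A fixed perturbation satisfies a matrix inequality, whereas (2.1) gives only its diagonal in the basis $u_1,\dots,u_k$. We are free to choose this basis, and we choose it so that the Lagrange multiplier of the matrix inequality becomes diagonal.

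Convexity arguments that produce exact multipliers are known from robust control [10]. In [3] first-order optimization methods are constructed from the multipliers of a worst-case problem.

**Definition 4.** A *model* is a pair $(B,J)$, where $B\in\mathcal B$ has some order $n$ and $J:P_k\to\mathbb C^n$ is linear. To a model we attach the Hermitian form

$$\Psi(u)=\varepsilon^2\|Ju\|^2-\|J(\lambda u)-BJu\|^2,\qquad u\in P_{k-1}.$$

We identify polynomials with their coefficient vectors, in order of increasing degree, and write $\Psi(u)=u^*\Psi u$.

**Lemma 1.** *A model has $\Psi\succeq0$ if and only if there is a matrix $E$ with $\|E\|\le\varepsilon$ such that $Jp=p(B+E)J1$ for all $p\in P_k$.*

**Proof.** If $E$ exists, then $J(\lambda u)-BJu=EJu$, so $\Psi\succeq0$.

Conversely, let $\Psi\succeq0$. Then $E(Ju)=J(\lambda u)-BJu$ is a well-defined linear map on $JP_{k-1}$, of norm at most $\varepsilon$. Extend it by zero on the orthogonal complement. Now $J(\lambda u)=(B+E)Ju$ for $u\in P_{k-1}$, and the claim follows by induction on the degree. □

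We use two further properties of models.

(i) Two models and two numbers $\alpha,\alpha'\ge0$ give the model $(B\oplus B',\sqrt\alpha J\oplus\sqrt{\alpha'}J')$. Its form is $\alpha\Psi+\alpha'\Psi'$. The quantities $\|Jp-q(B)J1\|^2$, for polynomials $p$ and $q$, combine in the same way.

(ii) There is a model with $J$ injective and $\Psi\succ0$. To see this, take $B\in\mathcal B$, a vector $v\ne0$ and the lower shift $Z$ of order $k+1$. Put
$$X=I_{k+1}\otimes B+\tfrac\varepsilon2Z\otimes I,\qquad Jp=p(X)(e_1\otimes v).$$
The last nonzero block of $J\lambda^j$ is block $j+1$, so $J$ is injective. For the model $(I_{k+1}\otimes B,J)$ we have $\Psi(u)\ge\frac34\varepsilon^2\|Ju\|^2$.

**Lemma 2.** *We have*
$$w_k=\min_{p\in P_k,\ p(0)=1}\ \ \sup_{B\in\mathcal B,\ \|E\|\le\varepsilon}\|p(B+E)\| .$$

**Proof.** Let $\mathcal G$ be the set of Gram matrices $J^*J$ of models with $\Psi\succeq0$ and $\|J1\|=1$. It is convex by (i) and bounded by Lemma 1. Put $\varphi(G)=\inf_{p(0)=1}p^*Gp$. By Lemma 1,

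$$w_k^2=\sup_{G\in\mathcal G}\varphi(G),\qquad \sup_{B,E}\|p(B+E)\|^2=\max_{G\in\overline{\mathcal G}}p^*Gp .$$

The function $p^*Gp$ is continuous, convex in $p$ and linear in $G$, and $\overline{\mathcal G}$ is compact and convex. The minimax theorem gives
$$\inf_{p(0)=1}\max_{G\in\overline{\mathcal G}}p^*Gp=\max_{G\in\overline{\mathcal G}}\varphi(G).$$

Let $G\in\overline{\mathcal G}$, and let $G_1$ lie in the relative interior of $\mathcal G$. For $0<t<1$ the matrix $G_t=(1-t)G+tG_1$ lies in $\mathcal G$, and $\varphi(G_t)\ge(1-t)\varphi(G)$. So the last maximum equals $w_k^2$. The infimum over $p$ is attained because, by (ii), $\mathcal G$ contains a positive definite matrix. □

**Lemma 3.** *Let $p,q\in P_k$ and $\gamma=\sup_{B\in\mathcal B,\,\|E\|\le\varepsilon}\|p(B+E)-q(B)\|$. There are monic polynomials $u_j$ of degree $j-1$ and numbers $\tau_j\ge0$ such that every model satisfies*

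$$\|Jp-q(B)J1\|^2+\sum_{j=1}^k\tau_j\Psi(u_j)\le\gamma^2\|J1\|^2. \tag{4.2}$$

**Proof.** For a model put $f=\|Jp-q(B)J1\|^2-\gamma^2\|J1\|^2$. By (i), the pairs $(\Psi,f)$ of all models form a convex cone in a finite-dimensional real space. By Lemma 1, this cone does not meet the open convex cone $\{\Psi\succ0,\ f>0\}$.

Separating the two cones gives a matrix $\Theta\succeq0$ and a number $\nu\ge0$, not both zero, with

$$\mathrm{tr}(\Theta\Psi)+\nu f\le0\qquad\text{for all models}.$$

The model in (ii) excludes $\nu=0$, so we may take $\nu=1$.

Now factorize $\Theta=U\,\mathrm{diag}(\tau_1,\dots,\tau_k)\,U^*$, with $U$ unit upper triangular and $\tau_j\ge0$. This is symmetric Gaussian elimination started from the last row. It is always possible, because a zero pivot in a positive semidefinite matrix has a zero row and column.

Column $j$ of $U$ is a monic polynomial $u_j$ of degree $j-1$, and $\mathrm{tr}(\Theta\Psi)=\sum_j\tau_j\Psi(u_j)$. □

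**Proof of Theorem 1.** *Upper bound.* Take the minimizing $p$ of Lemma 2. Apply Lemma 3 with $q=0$, so that $\gamma=w_k$, and consider any run of the resulting polynomial rule.

The polynomials $1,\lambda u_1,\dots,\lambda u_k$ are a basis of $P_k$. So we can define a model by
$$J1=r_0,\qquad J(\lambda u_j)=y_j .$$
By (4.1) and induction, $Ju_j=s_j$. Therefore (2.1) says precisely that $\Psi(u_j)\ge0$ for every $j$.

Write $p=1+\sum_j\alpha_j\lambda u_j$. Then (4.2) gives

$$\|r_k\|\le\Big\|r_0+\sum_{j=1}^k\alpha_jy_j\Big\|=\|Jp\|\le w_k\|r_0\| . \tag{4.3}$$

*Lower bound.* Fix $X=B+E$ of order $n$, with $B\in\mathcal B$ and $\|E\|\le\varepsilon$, and a unit vector $v$. Put $K_j=\mathrm{span}\{v,Xv,\dots,X^{j-1}v\}$. A rule may choose vectors outside these spaces, so we use an adversary argument as in [11].

Let $\tilde X$ be the direct sum of $k+1$ copies of $X$, numbered $0,\dots,k$. Run the rule in dimension $n(k+1)$ with $r_0=(v,0,\dots,0)$. Let $W$ be the span of all vectors seen so far. We build an isometry $V$ on $W$, starting from $Vr_0=r_0$, such that before step $j$

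$$VW\subset K_j\oplus(\mathbb C^n)^{j-1}\oplus\{0\}.$$

If $s_j\notin W$, extend $V$ by mapping the new orthogonal direction to a unit vector in copy $j$. Next extend $V$ by at most one more dimension, so that its range contains $\tilde XVs_j$. Answer with $y_j=V^{-1}\tilde XVs_j$. The inclusion then holds for $j+1$.

After step $k$, extend $V$ to a unitary matrix. All answers are now products with the fixed matrix $V^*\tilde XV$, which is within $\varepsilon$ of a member of $\mathcal B$. The component of $Vy_j$ in copy $0$ lies in $XK_k$. Hence $\|r_k\|\ge\mathrm{dist}(v,XK_k)$, which is the GMRES residual norm for $X$ and $v$. Taking the supremum gives $R_k\ge w_k$. □

**Remarks**

- Every a priori GMRES bound that holds uniformly for the matrices $B+E$ now holds, with the same constants, for variable preconditioners.
- The recurrence (4.1) needs as many vector updates as the one in FGMRES. The approximation used in (4.3) needs no inner products.
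- For the class generated by one matrix $B$ of order $n$, it suffices to impose (4.2) for $B$ itself. After taking a Schur complement, this is a linear matrix inequality of order $(k+2)n$ in $(\Theta,p,\gamma^2)$. So the optimal rule is found by semidefinite programming.
- Taking $q=p$ in Lemma 3 gives a result on inexact products. Every $p\in P_k$ has a recurrence (4.1) that computes $p(B)r_0$ from products satisfying (2.1), with error at most $\sup_{B,E}\|p(B+E)-p(B)\|\,\|r_0\|$.
- It matters that $E$ ranges over the whole ball. Flexible CG with variable symmetric positive definite preconditioners can be as slow as steepest descent, although each fixed one gives the CG rate [8].

### 4.2 The optimal convergence factor

In this subsection we express $w_k$ in terms of pseudospectra. The function $\sigma(\lambda)=\inf_{B\in\mathcal B}\sigma_{\min}(\lambda I-B)$ is Lipschitz continuous and at least $|\lambda|-\beta$. So the pseudospectrum of the class,
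$$\Lambda_\varepsilon=\{\lambda:\sigma(\lambda)\le\varepsilon\},$$
is compact. For a compact set $\Omega$ put

$$m_k(\Omega)=\min_{p\in P_k,\ p(0)=1}\ \max_{\lambda\in\Omega}|p(\lambda)|,\qquad\rho(\Omega)=\lim_{k\to\infty}m_k(\Omega)^{1/k}.$$

The limit exists because $m_k$ is submultiplicative.

**Theorem 2.** *For every class, all $\varepsilon,\delta>0$ and all $k\ge1$,*

$$m_k(\Lambda_\varepsilon)\le w_k\le(k+1)\,\frac{\beta+\varepsilon+\delta}{\delta}\,m_k(\Lambda_{\varepsilon+\delta}). \tag{4.4}$$

*Moreover $w_k^{1/k}\to\rho(\Lambda_\varepsilon)$. If $0$ lies in the unbounded component of $\mathbb C\setminus\Lambda_\varepsilon$, then $\rho(\Lambda_\varepsilon)<1$. Otherwise every rule has $R_k=1$ for all $k$.*

**Proof.** Let $\lambda\in\Lambda_\varepsilon$. For each $\eta>0$, $\lambda$ is an eigenvalue of some $B+E$ with $B\in\mathcal B$ and $\|E\|\le\varepsilon+\eta$. A polynomial is Lipschitz on bounded sets of matrices, uniformly in their order. Letting $\eta\to0$ gives $|p(\lambda)|\le\sup_{B,\|E\|\le\varepsilon}\|p(B+E)\|$. With Lemma 2 this proves the first inequality.

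For the second we use the usual contour integral [16]. Let $p$ attain $m_k(\Lambda_{\varepsilon+\delta})$. Since $w_k\le1$, we may assume that $p$ is not constant. Take $m>m_k(\Lambda_{\varepsilon+\delta})$ and $r>\beta+\varepsilon+\delta$. The open set $\{|\lambda|<r,\ |p(\lambda)|<m\}$ contains $\Lambda_{\varepsilon+\delta}$, and thus the spectrum of $B+E$. On its boundary the resolvent of $B+E$ has norm at most $1/\delta$.

A line meets the curve $|p|=m$ in at most $2k$ points. By the Cauchy–Crofton formula, the boundary therefore has length at most $2\pi r(k+1)$. Cauchy's formula gives $\|p(B+E)\|\le(k+1)rm/\delta$, and (4.4) follows.

Let $\gamma>\rho(\Lambda_\varepsilon)$. For some $\ell$ there is a $p\in P_\ell$ with $p(0)=1$ and $|p|<\gamma^\ell$ on $\Lambda_\varepsilon$. By compactness the same holds on $\Lambda_{\varepsilon+\delta}$ for small $\delta$. Using powers of $p$ in (4.4) gives $\limsup w_k^{1/k}\le\gamma$, which proves the limit.

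If $0$ lies in the unbounded component, Runge's theorem gives $m_k(\Lambda_\varepsilon)<1$ for some $k$. Otherwise the maximum principle gives $m_k(\Lambda_\varepsilon)=1$ for all $k$, and Theorem 1 applies. □

**Remarks**

- For the class of identity matrices and $\varepsilon<1$ we obtain $w_k=\varepsilon^k$. In this case GMRESR is optimal.
- Let $\mathcal B$ consist of all matrices with numerical range in a compact convex set $W$, and let $W_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $W$. By [2], $\|p(X)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $X$. So the optimal rule satisfies
$$m_k(W_\varepsilon)\le R_k\le(1+\sqrt2)\,m_k(W_\varepsilon).$$

## 5 Search directions that need less information

In Subsection 5.1 we give a rule that needs only an inclusion set for the pseudospectrum. In Subsection 5.2 we remove this requirement as well.

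### 5.1 Directions from a conformal map

Let $\psi(t)=c_{-1}t^{-1}+c_0+c_1t+\cdots$ be analytic for $0<|t|<1$, with $c_{-1}\ne0$. Consider the rule

$$s_1=r_0,\qquad c_{-1}s_{j+1}=y_j-\sum_{i=0}^{j-1}c_is_{j-i}. \tag{5.1}$$

Recurrences of this type are known from semi-iterative methods [4]. The following proof is a small gain argument in the sense of [20].

**Theorem 3.** *Suppose that $\psi(\rho)=0$ for some $\rho\in(0,1)$. Suppose also that $\sigma_{\min}(\psi(t)I-B)\ge\varepsilon+\delta$ for $0<|t|<1$, where $\delta>0$. Then (2.1) and (5.1) imply*

$$\|r_k\|\le\frac{\|B\|+\varepsilon}{\delta\sqrt{1-\rho^2}}\ \rho^{k+1}\|r_0\| .$$

**Proof.** Continue the recurrence beyond step $k$ with $y_j=Bs_j$. Define the formal series $S=\sum_{j\ge1}s_jt^j$, $Y=\sum_{j\ge1}y_jt^j$ and $F=Y-BS$. The rule says that $\psi S=c_{-1}r_0+Y$. Hence

$$S=(\psi I-B)^{-1}(c_{-1}r_0+F).$$

The matrix function $(\psi I-B)^{-1}$ is analytic in the unit disc, with norm at most $1/(\varepsilon+\delta)$.

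Let $\|\cdot\|_N$ be the $\ell^2$ norm of the coefficients up to degree $N$. These coefficients of $S$ depend only on those of $F$ up to degree $N$. So Parseval's identity and (2.1) give
$$(\varepsilon+\delta)\|S\|_N\le|c_{-1}|\,\|r_0\|+\varepsilon\|S\|_N .$$
It follows that, for all $N$,
$$\|S\|_N\le|c_{-1}|\,\|r_0\|/\delta,\qquad\|Y\|_N\le(\|B\|+\varepsilon)|c_{-1}|\,\|r_0\|/\delta .$$

So the series converge for $|t|<1$. Substituting $t=\rho$ gives $r_0=-c_{-1}^{-1}\sum_j\rho^jy_j$. We estimate the terms with $j>k$ by the Cauchy–Schwarz inequality. □

The main application is the following. Let $\Omega$ be compact and connected, with $0$ in the unbounded component of its complement, and suppose that

$$\sigma_{\min}(\lambda I-B)\ge\varepsilon+\delta\qquad\text{for }\lambda\notin\Omega. \tag{5.2}$$

Take for $\psi$ the conformal map of the unit disc onto that component, with $\infty$ included. Normalize it so that $\psi(0)=\infty$ and its zero is positive. This zero is $\rho(\Omega)$; see [4]. For an ellipse, (5.1) is a three-term recurrence.

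### 5.2 A rule without parameters

In this subsection we show that one rule serves all classes. The construction runs many candidate rules, as in universal search [9]. An unsuitable candidate costs steps, but it cannot increase the minimal residual. Below, $C$ denotes absolute constants, not always the same.

**Theorem 4.** *There is a single rule with the following two properties.*

*(a) For every class and every $\varepsilon>0$ it satisfies $\lim_{k\to\infty}R_k^{1/k}=\rho(\Lambda_\varepsilon)$.*

*(b) Let $\|B\|\le1$, $\delta>0$ and $0<tol<1$. Let $\Omega$ be compact and connected, with $0$ in the unbounded component of its complement. If (2.1) and (5.2) hold, then $\|r_k\|\le tol\,\|r_0\|$ for all $k\ge\Delta^C$, where*

$$\Delta=\frac2{1-\rho(\Omega)}+\log\frac1{\delta\cdot tol}.$$

Part (b) is polynomial in the quantities that govern the number of steps in Theorem 3. It rests on the fact that polynomially many conformal maps can stand in for all of them.

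**Definition 5.** Let $\Sigma=\{|\mathrm{Im}\,\xi|<\pi/2\}$. For an integer $m\ge1$ let
$$Q_m=\{|\mathrm{Re}\,\xi|\le m+1,\ |\mathrm{Im}\,\xi|\le\pi/4\}.$$
Let $\mathcal H_m$ be the set of univalent meromorphic functions $g$ on $\Sigma$ with $g(0)=\infty$ that have a zero $a\in[1,m]$ with $\big|\log|g'(a)|\big|\le e^m$.

**Lemma 4.** *There is a set $\mathcal N_m\subset\mathcal H_m$ with at most $e^{Cm}$ elements such that, for every $g\in\mathcal H_m$, some $\tilde g\in\mathcal N_m$ satisfies $\tilde g(Q_m)\subset g(\Sigma)$.*

**Proof.** Put $Q'=Q_m\setminus\{|\xi|<1/4\}$. Each $g\in\mathcal H_m$ is analytic and univalent on the open disc of radius $1/4$ around any $\xi\in Q'$. Koebe's one-quarter theorem [12] gives

$$|g(\xi)-\omega|\ge|g'(\xi)|/16\qquad\text{for }\xi\in Q',\ \omega\notin g(\Sigma). \tag{5.3}$$

By Koebe's distortion theorem there is an absolute $\eta\in(0,10^{-3})$ such that, for $\xi\in Q'$ and $|\xi'-\xi|\le3\eta$,

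$$\tfrac12\le|g'(\xi')/g'(\xi)|\le2,\qquad|g(\xi')-g(\xi)|\le2|\xi'-\xi|\,|g'(\xi)|. \tag{5.4}$$

Choose at most $Cm$ points $\xi_i\in Q'$ such that every point of $Q'$ is within $\eta$ of one of them. Join two of these points if their distance is at most $3\eta$. This graph is connected, because $Q'$ is connected.

The *code* of $g$ consists of two items for every $i$:

- the integer $n_i$ with $2^{n_i}\le|g'(\xi_i)|<2^{n_i+1}$;
- a point nearest to $g(\xi_i)$ in the square lattice of mesh $\eta2^{n_i}$ through the origin.

We count the codes. There are at most $Cm$ choices for a point $\xi_i$ within $\eta$ of the zero $a$. At that point, (5.4) leaves at most $Ce^m$ choices for $n_i$, and then at most $C$ choices for the lattice point. Given the two items at one vertex, (5.4) leaves at most $C$ choices at an adjacent vertex. Following a spanning tree, we find at most $e^{Cm}$ codes. Let $\mathcal N_m$ contain one function for each code that occurs.

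Let $g$ and $\tilde g$ have the same code. Let $\xi\in Q'$ be within $\eta$ of $\xi_i$, and let $\omega\notin g(\Sigma)$. By (5.4) and (5.3),

$$|g(\xi)-\tilde g(\xi)|\le10\eta2^{n_i}\le20\eta|g'(\xi)|<|g(\xi)-\omega| .$$

So $\tilde g\ne\omega$ on $Q'$. Inside the circle $|\xi|=1/4$, both $g-\omega$ and $\tilde g-\omega$ have exactly one pole, and the first has no zero. By Rouché's theorem the second has no zero either. □

**Proof of Theorem 4.** The rule interleaves two processes. Process II receives the steps whose number is a perfect square, and Process I receives all others. The residual is always minimized over all directions from both.

*Process I and part (a).* Enumerate all pairs consisting of a polynomial rule with coefficients in $\mathbb Q+i\mathbb Q$ and a rational number in $(0,1)$. Let pair $j$ have length $\ell_j$ and number $\gamma_j$.

A *cycle* of pair $j$ applies its rule with the current residual as starting vector. The pair *fails* if, during the cycle, the residual norm is not reduced by at least the factor $\gamma_j^{\ell_j}$.

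When the process has made $t$ steps, pair $j$ is *eligible* if $\max(j,\ell_j)\le t^{1/4}$ and it has never failed. The next cycle uses an eligible pair with smallest $\gamma_j$. If no pair is eligible, the process makes one GMRESR step.

If $\rho(\Lambda_\varepsilon)=1$, part (a) follows from $w_k\le R_k\le1$. Otherwise take a rational $\gamma\in(\rho(\Lambda_\varepsilon),1)$. By Theorem 2 there is an $\ell$ with $w_\ell<\gamma^\ell$. Consider the rule of Theorem 1 for this $\ell$.

Every answer allowed by (2.1) can be written as $y_i=B_is_i$ with $\|B_i-B\|\le\varepsilon$. The vector $r_0+\sum_i\alpha_iy_i$ in (4.3) is then a fixed polynomial in the recurrence coefficients and the matrices $B_i$, applied to $r_0$. Since $\|B_i\|\le\beta+\varepsilon$, it depends continuously on the coefficients, uniformly over the class. So a sufficiently close rational rule, paired with $\gamma$, never fails.

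This pair is eligible from some time $t_0$ on, where $t_0$ depends only on $\mathcal B$, $\varepsilon$ and $\gamma$. Every cycle started after $t_0$ has $\gamma_j\le\gamma$. Among the first $k$ steps, at most $\sqrt k$ belong to failing cycles, at most $k^{1/4}$ to an unfinished cycle, and at most $\sqrt k$ to Process II. Hence $R_k\le\gamma^{k-O(\sqrt k)}$. Together with $R_k\ge w_k$ this proves (a).

*Process II and part (b).* For $m=1,2,\dots$ and each $\tilde g\in\mathcal N_m$, the process makes $\lceil e^{3m}\rceil$ steps of (5.1), starting from $r_0$, with

$$\tilde\psi(t)=\tilde g\big(\mathrm{artanh}(t\tanh(m+1))\big).$$

The inner function maps the unit disc univalently into $Q_m$. So the only pole of $\tilde\psi$ is a simple pole at $0$, and $\tilde\psi$ has a positive zero

$$\tilde\rho\le\frac{\tanh m}{\tanh(m+1)}\le1-\tfrac13e^{-2m}.$$

Assume the hypotheses of (b). Taking $\lambda=0$ in (5.2) gives $\varepsilon+\delta\le1$. Also, $\Omega$ contains a disc of radius $\delta$ around an eigenvalue of $B$. Let $\psi$ be the conformal map of Subsection 5.1, with zero $\rho$. Since $|c_{-1}|$ is the capacity of $\Omega$, we have $|c_{-1}|\ge\delta$.

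If $\rho<1/2$, replace $\psi(t)$ by $\psi(2\rho t)$. We may thus assume that $\psi$ is univalent and omits $\Omega$, with $\rho\ge1/2$, $|c_{-1}|\ge\delta$ and $1/(1-\rho)\le\Delta$.

Put $g(\xi)=\psi(\tanh(\xi/2))$ on $\Sigma$. Its zero is $a=\log\frac{1+\rho}{1-\rho}$, so $a>1$ and $e^a\le2\Delta$. Moreover

$$\tfrac12\delta(1-\rho^2)^2\le|g'(a)|\le4 .$$

The lower bound follows from Löwner's inequality $|\psi'(t)|\ge|c_{-1}|(1-|t|^2)/|t|^2$ for univalent $\psi$ [12]. The upper bound is the one-quarter theorem on the unit disc around $a$, because $g$ omits an eigenvalue of $B$. So $g\in\mathcal H_m$ as soon as $e^m\ge C\Delta$.

By Lemma 4, some $\tilde g\in\mathcal N_m$ omits $\Omega$ on $Q_m$. Theorem 3 applies to the corresponding $\tilde\psi$. After its run, the relative residual is at most

$$\frac{2\sqrt3\,e^m}{\delta}\exp(-e^m/3).$$

This is at most $tol$ if $e^m\ge C\Delta$ with $C$ large enough. Take the least such $m$. Process II completes level $m$ within $e^{Cm}$ of its own steps, and hence within $e^{2Cm}$ steps in all. Since $\Delta\ge2$, this proves (b). □

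## 6 Conclusions

We have considered preconditioners that vary arbitrarily subject to (2.1), with $B$ in a bounded class that is closed under direct sums and unitary similarity. In the worst case, and with optimal search directions, this variation costs exactly as much as one fixed perturbation of the same size. The optimal directions come from a triangular factorization of a Lagrange multiplier. The pseudospectrum of the class determines both the largest admissible tolerance and the best convergence factor.

The directions of GMRESR are optimal for $B=I$. In general, neither these nor the directions of FGMRES, nor any switching between them, reach a fixed fraction of the admissible tolerance.

The exactly optimal rule needs the class, $\varepsilon$ and $k$. The rule of Theorem 4 needs nothing, but it is an existence result and we do not propose it for practical use. We do not know whether a parameter-free rule can stay within a constant factor of the optimal number of steps.
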